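# NONPARAMETRIC IDENTIFICATION OF MONOTONE LATENT STRUCTURES WITHOUT RANK CONDITIONS

Claude

*Autonomous unpublished manuscript*

We study mixtures of product distributions in which the latent state can change between measurements, but only by moving upward through $p$ states. The latent path need not be Markov. The emission distributions need not be linearly independent, so outcomes may be binary. Suppose that each state is retained throughout with positive probability, and that a known function of the outcome has a mean that increases strictly with the state. Then $q\ge 2p-1$ measurements identify the emission distribution of state $j$ in periods $j$ to $q-p+j$, even if emissions vary over time. Neither the number of measurements nor this range of periods can be improved in general. We construct asymptotically-normal estimators under these conditions.

For distinct time-invariant emissions we replace the ordering condition by an exact one. The emissions are identified for every monotone path law that retains each state with positive probability if and only if none of them is a mixture of the earlier ones or of the later ones. When this holds, $2p-1$ measurements suffice, and when it fails, no number does. For ordered, binary, time-invariant emissions, the minimax risk depends on sample size and separation as it does in a static mixture.

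*AMS 2000 subject classifications:* 15A69, 62G05, 62G20, 62H17, 62H30.

*Keywords and phrases:* identification, irreversible process, latent structure, misclassification, Prony's method.

## 1. Introduction.

Repeated measurements can reveal a finite latent structure even when nothing is assumed about the shape of its components. For mixtures of $p$ product distributions, Allman, Matias and Rhodes [2009] deduced this from the theorem of Kruskal [1977]. Bonhomme, Jochmans and Robin [2014; 2016] made the argument constructive by exhibiting the components as joint eigenvalues of the whitened slabs of a three-way array. They also relax the basic model in two ways. Additional measurements can make up for linearly dependent components, because the array can be unfolded. And the latent state may change between measurements, provided that it follows a Markov chain.

When the state never changes, $2p-1$ measurements suffice for distinct components, and this number is sharp. The result is due to Teicher [1963] for binomial mixtures and to Vandermeulen and Scott [2019] for arbitrary components. For measurements that are not identically distributed, see Sidiropoulos and Bro [2000] and Tahmasebi, Motahari and Maddah-Ali [2018]. For stationary ergodic hidden Markov models with a transition matrix of full rank, Gassiat, Cleynen and Robin [2016] obtained identification from linearly independent emissions. Alexandrovich, Holzmann and Leister [2016] showed that distinct emissions suffice with $2p+1$ measurements. Gassiat and Rousseau [2016] dispense with the Markov property when the emissions are translates of one another. Saha, Barbarino and Gillis [2025] allow general dependence between the latent indices of an array, under sparsity conditions that imply linear independence. We know of no result that gives up both the Markov property and linear independence while letting the state change.

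This paper asks whether additional measurements still substitute for rank when the state moves in an arbitrary way, but in one direction only. Progressive diseases and the acquisition of skills are leading examples. They are commonly modeled as Markov chains (Jackson et al. 2003; Corbett and Anderson 1995). With three or more stages, this assumption can fail under duration dependence, or when units progress at different speeds. Moreover, the available test often has fewer outcomes than there are stages.

We find that one-directional movement requires no additional measurements. If every state has stayers and the emission means are ordered, the static threshold $2p-1$ is retained, even with time-varying emissions (Theorem 1). The argument yields estimators with conventional asymptotic properties (Theorem 2). Movement does, however, change which emissions can be told apart. In the time-invariant case distinctness is no longer enough, and we give the convexity condition that is necessary and sufficient (Theorem 3). With binary outcomes it says that the success probability is monotone in the state. In that case movement also leaves the order of the minimax risk unchanged (Theorem 4).

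Our test functions are products of centered outcomes. In static mixtures this device goes back to Prony [1795], and it also underlies the analysis of Tahmasebi, Motahari and Maddah-Ali [2018]. The new ingredients are an ordering of the factors that makes such a product nonnegative along every monotone path, a merging rule that achieves this for two competing structures at once, and an identity that hides a state entirely when the convexity condition fails.

## 2. Identification via ordered products.

### 2.1. *Terminology and general notation.*

There are $q$ measurements $y_1,\ldots,y_q$ and $p\ge2$ latent states. A path $s=(s_1,\ldots,s_q)\in\{1,\ldots,p\}^q$ is *monotone* if $s_1\le\cdots\le s_q$. A *monotone structure* consists of a law $\pi$ on the monotone paths and of emission distributions $\mu_{tj}$, one for each period $t$ and state $j$. It generates the distribution

$$\mathbb P=\sum_s\pi(s)\bigotimes_{t=1}^q\mu_{ts_t}.\tag{2.1}$$

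All test functions below are bounded and measurable, and we write $\mu(g)\equiv\int g\,\mathrm d\mu$. Measurements are independent given the path, so

$$\mathbb E\Big[\prod_t g_t(y_t)\,\Big|\,s\Big]=\prod_t\mu_{ts_t}(g_t).\tag{2.2}$$

A static mixture is the special case in which $\pi$ charges only constant paths. In general, (2.1) has $\binom{q+p-1}{p-1}$ components. Its factor matrices have repeated columns, so Kruskal's condition fails.

ASSUMPTION 1 (order). *There is a known function $h$ with values in $[0,1]$ such that $m_{tj}\equiv\mu_{tj}(h)$ is strictly increasing in $j$ for each $t$.*

ASSUMPTION 2 (stayers). *$\pi(j,\ldots,j)>0$ for each $j$.*

We write $z_t\equiv h(y_t)$. For binary outcomes one can take $h(y)=y$. If the emissions are strictly ordered by stochastic dominance, any strictly increasing $h$ will do. The model is unchanged if we reverse the periods, reverse the states, and replace $h$ by $1-h$. We refer to this symmetry as *reversal*.

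### 2.2. *Isolating a state.*

Take periods $t_1<\cdots<t_r$, and suppose that a monotone path has $s_{t_l}\ne l$ for all $l\le r$. Then $s_{t_1}>1$. Further, $s_{t_{l-1}}>l-1$ implies $s_{t_l}\ge l$, and hence $s_{t_l}>l$. With (2.2) and reversal, this gives the following.

LEMMA 1 (annihilation). *Let $l$ range over $\{1,\ldots,r\}$, let the periods $t_l$ increase with $l$, and let $\mu_{t_ll}(u_l)=0$. Then $\mathbb E[\prod_lu_l(y_{t_l})\mid s]=0$ unless $s_{t_l}>l$ for every $l$. If $l$ ranges over $\{r,\ldots,p\}$ instead, the expectation is zero unless $s_{t_l}<l$ for every $l$. In particular, a product over all $p$ states has mean zero on every monotone path.*

Let $q\ge p$. Put $\alpha_l\equiv m_{ll}$ and $\beta_l\equiv m_{q-p+l,\,l}$, and define

$$a_j\equiv\prod_{l<j}(z_l-\alpha_l),\qquad b_j\equiv\prod_{l>j}(\beta_l-z_{q-p+l}),\tag{2.3}$$

where $l$ ranges over states and empty products equal one. The periods that appear in neither $a_j$ nor $b_j$ form the window

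$$I_j\equiv\{j,\ldots,q-p+j\}.$$

By Lemma 1, $\mathbb E[a_jb_j\mid s]$ vanishes unless $s_t\ge j$ and $s_t\le j$ throughout $I_j$. When it does not vanish, Assumption 1 makes each of its factors positive. It is positive on the constant path $j$, so Assumption 2 gives $C_j\equiv\mathbb E[a_jb_j]>0$. For every function $G$ of the outcomes in $I_j$, we therefore have

$$\mathbb E[a_j\,G\,b_j]=C_j\int G\;\mathrm d\bigotimes_{t\in I_j}\mu_{tj}.\tag{2.4}$$

Thus weighting by $a_jb_j$ has the same effect on the window $I_j$ as observing that the state is $j$.

Equation (2.4) has a spectral reading. For $p\le t\le q-p+1$, form the $p\times p$ matrices

$$M\equiv\big(\mathbb E[a_jb_k]\big)_{j,k},\qquad S_g\equiv\big(\mathbb E[a_j\,g(y_t)\,b_k]\big)_{j,k}.$$

Both are upper triangular by Lemma 1, and the whitened slab $S_gM^{-1}$ has eigenvalues $\mu_{t1}(g),\ldots,\mu_{tp}(g)$. So the eigenvalue formula of Bonhomme, Jochmans and Robin [2014] survives if the array is unfolded along the products in (2.3). The difficulty is that these products depend on the unknown vector $\theta\equiv(\alpha_1,\ldots,\alpha_p,\beta_1,\ldots,\beta_p)$.

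### 2.3. *Identification.*

Consider two monotone structures, with $p$ and $p'$ states, that satisfy Assumptions 1 and 2 for the same $h$ and generate the same $\mathbb P$. Primes refer to the second structure. To prepare for an induction, we allow $p$ or $p'$ to equal one. We also allow $\pi$ and $\pi'$ to be finite nonnegative measures, with $\mathbb E$ denoting integration against $\mathbb P$. Suppose that $q\ge p+p'-1$.

We build one test function for both structures by merging their means from below. Start two counters at $(j_0,l_0)=(1,1)$. In period $t$, as long as $(j_{t-1},l_{t-1})\neq(p,p')$, put

$$c_t\equiv\min\{m_{tj_{t-1}},\,m'_{tl_{t-1}}\},$$

and raise by one each counter whose mean attains the minimum. Call the new counters $(j_t,l_t)$, and let $\phi_t\equiv\prod_{u\le t}(z_u-c_u)$, with $\phi_0\equiv1$.

We claim that, in the first structure,

$$\mathbb E[\phi_t\mid s]\ge0,\quad\text{with strict inequality if and only if }s_u\ge j_u\text{ for all }u\le t.\tag{2.5}$$

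Suppose that this holds for $t-1$, and take a path with $\mathbb E[\phi_{t-1}\mid s]>0$. Monotonicity gives $s_t\ge j_{t-1}$, so the new factor satisfies

$$m_{ts_t}-c_t\ \ge\ m_{tj_{t-1}}-c_t\ \ge\ 0.$$

It is zero exactly when $s_t=j_{t-1}$ and the counter is raised, that is, when $s_t<j_t$. This proves (2.5).

By (2.5) and Assumption 2, $\mathbb E[\phi_t]>0$ if and only if $j_t\le p$. By the same argument in the second structure, $\mathbb E[\phi_t]>0$ if and only if $l_t\le p'$. One counter can therefore pass its last state only if the other does so in the same period. That would require a step from $(p,p')$, where the procedure stops. So neither counter overflows.

Each step raises the sum of the counters. Hence they reach $(p,p')$ after some $r\le p+p'-2<q$ periods. By (2.5), every path that contributes to $\mathbb E[\phi_r]$ ends in the last state of its structure, and so

$$m_{qp}\,\mathbb E[\phi_r]=\mathbb E[\phi_r\,z_q]=m'_{qp'}\,\mathbb E[\phi_r],\qquad\mathbb E[\phi_r]>0.$$

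We have shown the following.

LEMMA 2 (merging). *If $q\ge p+p'-1$, then $m_{qp}=m'_{qp'}$.*

Weighting by $m_{qp}-z_q$ now removes the last state from both structures, and the argument can be repeated. This leads to our first main result. Its proof is completed in the Appendix, which also contains the other remaining proofs.

THEOREM 1 (identification). *Let two monotone structures with $p$ and $p'$ states satisfy Assumptions 1 and 2 for the same $h$, and generate the same $\mathbb P$. If $q\ge p+p'-1$, then $p=p'$ and*

$$\mu_{tj}=\mu'_{tj}=\frac{\mathbb E[a_j\,1\{y_t\in\cdot\,\}\,b_j]}{\mathbb E[a_jb_j]}\qquad\text{for all }j\text{ and all }t\in I_j.$$

*In particular, if $q\ge2p-1$, all emission distributions of periods $p,\ldots,q-p+1$ are identified among such structures with at most $p$ states.*

### 2.4. *Sharpness.*

Both the number of measurements and the windows in Theorem 1 are best possible.

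PROPOSITION 1 (sharpness). *Let the outcomes be binary and $h(y)=y$.*

(i) *If $q\le2p-2$, there are two $p$-state structures that satisfy Assumptions 1 and 2, generate the same $\mathbb P$, and have no emission distribution in common.*

(ii) *Let $q\ge2p-1$ and let Assumption 1 hold. Suppose that $\pi$ charges every monotone path, that $t\notin I_j$, and that $0<m_{tj}<1$. Then every sufficiently small change in $m_{tj}$ can be offset by a change in $\pi$ that preserves its support and leaves $\mathbb P$ unchanged.*

Part (i) is the classical obstruction for binomial mixtures. Part (ii) is a boundary effect of the dynamics.

## 3. Estimation by ordered products.

Let $p$ be known, let $q\ge2p-1$, and suppose that we observe $n$ independent draws from $\mathbb P$. Write $\mathbb E_n$ for the sample average and $z_A\equiv\prod_{t\in A}z_t$ for $A\subset\{1,\ldots,q\}$.

We first need a consistent starting value for $\theta$. For $\varepsilon>0$, let $\Theta_\varepsilon$ be the compact set of pairs $(m,\pi)$ with $m_{tj}\in[0,1]$, $m_{t,j+1}-m_{tj}\ge\varepsilon$, and $\pi(j,\ldots,j)\ge\varepsilon$. Minimize

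$$\sum_A\Big(\mathbb E_n[z_A]-\sum_s\pi(s)\prod_{t\in A}m_{ts_t}\Big)^2\tag{3.1}$$

over $\Theta_\varepsilon$, and let $\widetilde\theta$ collect the relevant coordinates of a minimizer.

The other coordinates of that minimizer need not be identified. We remove them by using the $2p$ moment conditions

$$\mathbb E[\psi(\theta)]=0,\qquad\psi\equiv\big(a_{p+1}b_1,\ldots,a_{p+1}b_p,\;a_1b_0,\ldots,a_pb_0\big)^\top.\tag{3.2}$$

These hold by Lemma 1, because $a_{p+1}$ and $b_0$ are products over all states and no entry of $\psi$ uses a period twice. Let $\widehat\theta$ be a root of $\mathbb E_n[\psi]$ that is closest to $\widetilde\theta$, or $\widetilde\theta$ itself if there is no root. For $t\in I_j$, our estimator is the weighted average

$$\widehat\mu_{tj}(g)\equiv\frac{\mathbb E_n[\widehat a_j\,g(y_t)\,\widehat b_j]}{\mathbb E_n[\widehat a_j\widehat b_j]},$$

where $\widehat a_j$ and $\widehat b_j$ are the products (2.3) evaluated at $\widehat\theta$.

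To state its properties, let $\xi\equiv a_jb_j\,(g(y_t)-\mu_{tj}(g))$. Put $J\equiv\mathbb E[\partial\psi/\partial\theta^\top]$ and $D\equiv\mathbb E[\partial\xi/\partial\theta^\top]$, holding $\mu_{tj}(g)$ fixed in the latter.

THEOREM 2 (asymptotic distribution). *Let Assumptions 1 and 2 hold, let $q\ge2p-1$, and let the true $(m,\pi)$ belong to $\Theta_\varepsilon$. Then $J$ is nonsingular and $\widehat\theta-\theta=O_P(n^{-1/2})$. For every $t\in I_j$ and every bounded $g$,*

$$\sqrt n\,\big(\widehat\mu_{tj}(g)-\mu_{tj}(g)\big)\ \xrightarrow{d}\ \mathcal N\Big(0,\;C_j^{-2}\operatorname{var}\big(\xi-DJ^{-1}\psi\big)\Big).$$

The same weights give a density estimator. Suppose that $y_t$ takes values in an interval. Let $\varphi_1,\varphi_2,\ldots$ be an orthonormal basis of $L^2$ on that interval, each element of which is bounded. Let $\operatorname{Proj}_\kappa$ denote projection onto the first $\kappa$ elements, and put $\widehat f_{tj}\equiv\sum_{k\le\kappa}\widehat\mu_{tj}(\varphi_k)\,\varphi_k$.

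PROPOSITION 2 (convergence rate). *Let the conditions of Theorem 2 hold, let $t\in I_j$, and let $\mu_{t1},\ldots,\mu_{tp}$ have bounded densities $f_{t1},\ldots,f_{tp}$. Then*

$$\|\widehat f_{tj}-f_{tj}\|_2^2=O_P(\kappa/n)+\|\operatorname{Proj}_\kappa f_{tj}-f_{tj}\|_2^2.$$

This is the usual bound for a univariate series estimator. Bonhomme, Jochmans and Robin [2014] obtain it for static mixtures with linearly independent components.

## 4. Time-invariant emissions.

Now let $\mu_{tj}=\mu_j$ for all $t$, as in a hidden Markov model. In this section, competing structures are also time-invariant.

### 4.1. *An exact condition.*

We no longer suppose that a function $h$ ordering the states is known, or even that one exists. Assumption 2 can be weakened as well.

ASSUMPTION 3 (spells). *For each state there are $2p-1$ consecutive periods during which it is occupied with positive probability.*

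ASSUMPTION 4 (extremality). *No $\mu_i$ is a mixture of $\mu_1,\ldots,\mu_{i-1}$, and no $\mu_i$ is a mixture of $\mu_{i+1},\ldots,\mu_p$.*

Assumption 4 follows from Assumption 1. It also holds if no emission is a mixture of the others, which is much weaker than linear independence.

To see why it matters, suppose that $\mu_i=\nu+\lambda\mu_j$, where $i<j$, $\lambda>0$, and $\nu$ is a nonnegative combination of $\mu_{i+1},\ldots,\mu_{j-1}$. Expanding the last remaining factor $\mu_i$, one period at a time, gives

$$\mu_i^{\otimes q}=\lambda^q\,\mu_j^{\otimes q}+\sum_{r=0}^{q-1}\lambda^r\;\mu_i^{\otimes(q-1-r)}\otimes\nu\otimes\mu_j^{\otimes r}.\tag{4.1}$$

The left-hand side describes a population that never leaves state $i$. The right-hand side is a mixture over monotone paths that includes stayers in state $j$. For example, with success probabilities $(1/2,3/4,1/4)$, a population containing stayers in the third state can produce fair coin tosses, however long the panel. The next theorem shows that this is the only obstruction.

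We say that the emissions are *identified* if every monotone structure with at most $p$ states that generates $\mathbb P$ has the same set $\{\mu_1,\ldots,\mu_p\}$ of emission distributions. No further restriction is placed on the competing structure.

THEOREM 3 (exact condition). *Let $\mu_1,\ldots,\mu_p$ be distinct and let $q\ge2p-1$.*

(i) *Under Assumptions 3 and 4, the emissions are identified.*

(ii) *If Assumption 4 fails then, however large $q$ is, there is a path law satisfying Assumption 2 for which they are not identified. The same $\mathbb P$ is generated by a structure with $p-1$ states, and by a continuum of $p$-state structures with different sets of emissions. All of these satisfy Assumption 2.*

(iii) *Whether or not Assumption 4 holds, the emissions are identified for Lebesgue-almost every path law.*

The components of a static mixture can always be labeled so that Assumption 4 holds, by sorting them along a function with distinct means. Part (i) therefore contains the identification of components from $2p-1$ measurements in Vandermeulen and Scott [2019]. Part (ii) shows that distinctness, which suffices there and in Alexandrovich, Holzmann and Leister [2016], does not suffice here.

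For binary outcomes, Assumption 4 says that the success probabilities are strictly monotone in the state. Indeed, it makes $\mu_1$ and $\mu_p$ the two extremes, say with $\mu_p$ the largest. Each success probability must lie outside the range of the later ones, and hence below all of them.

### 4.2. *A linear construction.*

With time-invariant emissions, the minimization in (3.1) is not needed to recover the means. Let $h$ be any bounded function whose means $m_j\equiv\mu_j(h)$ are distinct, and again write $z_t\equiv h(y_t)$. Consider coefficients $\gamma_A$, indexed by $A\subset\{1,\ldots,p\}$, that satisfy $\gamma_{\{1,\ldots,p\}}=1$ and

$$\mathbb E\Big[\sum_A\gamma_A\prod_{l\in A}z_{t+l}\;\Big|\;y_u,\ u\notin\{t+1,\ldots,t+p\}\Big]=0,\qquad t=0,\ldots,q-p.\tag{4.2}$$

This is a linear instrumental-variable problem. Its coefficients need not be unique, but their sums by degree are.

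PROPOSITION 3 (characteristic polynomial). *Under Assumptions 3 and 4, (4.2) has a solution, and every solution satisfies*

$$\sum_A\gamma_A\,x^{|A|}=\prod_{j=1}^p(x-m_j).$$

### 4.3. *The path law.*

Knowing the emissions does not in general determine $\pi$. With ordered binary emissions, a one-period visit to state 2 on the way from 1 to 3 cannot be distinguished from a direct jump at one of two dates. The ambiguity disappears in a cohort that is followed from the outset and skips no stage.

COROLLARY 1 (path law). *Consider structures with at most $p$ states that satisfy Assumption 1 for the same $h$, and in which $s_1=1$ and $s_{t+1}\le s_t+1$ almost surely. If the true structure is of this kind, has $p$ states, and satisfies Assumption 3, then its emissions and its path law are identified in this class.*

The joint distribution of all sojourn times, censored at period $q$, is then recovered from binary data, with no restriction on their dependence.

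### 4.4. *Impact of separation.*

Let $\mathcal M(\Delta,\eta)$ be the class of binary time-invariant monotone structures with $m_{j+1}-m_j\ge\Delta$ and $\pi(j,\ldots,j)\ge\eta$ for all $j$. For estimators $\widehat m$ with values in $\mathbb R^p$, define

$$R_n\equiv\inf_{\widehat m}\ \sup_{\mathcal M(\Delta,\eta)}\mathbb E\Big[\max_j\min_l|m_j-\widehat m_l|\Big].$$

THEOREM 4 (minimax rate). *Let $q\ge2p-1$, $0<\eta\le1/(2p)$, $0<\Delta\le1/(8p+4)$, and $n\ge\Delta^{-(4p-2)}$. There are positive constants $c$ and $C$, depending only on $p$ and $q$, such that*

$$\frac{c}{\sqrt n\,\Delta^{2p-2}}\ \le\ R_n\ \le\ \frac{C}{\eta\,\sqrt n\,\Delta^{2p-2}}.$$

*The lower bound continues to hold when the class is restricted to static mixtures.*

The lower bound uses the moment-matching argument familiar from static mixtures; see Heinrich and Kahn [2018] and Wu and Yang [2020]. The new content is the upper bound, which is uniform over the behavior of the movers. We do not establish the corresponding rate for time-varying emissions.

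## APPENDIX

PROOF OF THEOREM 1. We show by induction on $p$ that $p=p'$ and that $\beta_l=\beta'_l$ for all $l$. As in Section 2.3, the path laws may be finite nonnegative measures.

By Lemma 2, $m_{qp}=m'_{qp'}$. Weight $\mathbb P$ by $m_{qp}-z_q$ and integrate out $y_q$. The resulting measure on $(y_1,\ldots,y_{q-1})$ is generated by the original emissions and the path measure

$$\pi^{(1)}(s_1,\ldots,s_{q-1})\equiv\sum_{s_q}\pi(s)\,(m_{qp}-m_{qs_q}).$$

This measure is nonnegative. It is supported on monotone paths in $\{1,\ldots,p-1\}$, and it charges each constant path in that set. The same construction applies to the second structure and generates the same measure on the outcomes.

That measure is zero if and only if $p=1$, and likewise if and only if $p'=1$. This settles the case where either number equals one. Otherwise we have two structures with $p-1$ and $p'-1$ states on $q-1\ge(p-1)+(p'-1)-1$ periods. Both satisfy Assumptions 1 and 2. The induction hypothesis gives $p=p'$ and $\beta_l=\beta'_l$ for $l<p$, and the case $l=p$ is Lemma 2.

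By reversal, $\alpha_l=\alpha'_l$ for all $l$. The functions $a_j$ and $b_j$ are therefore the same in both structures, and (2.4) gives the result. □

PROOF OF PROPOSITION 1. (i) Take $0<v_1<\cdots<v_{2p}<1$ and put $w_k\equiv1/\prod_{i\ne k}(v_k-v_i)$. The $w_k$ alternate in sign. Also, $\sum_kw_kv_k^r=0$ for $0\le r\le2p-2$, because this sum is a divided difference of order $2p-1$. After normalization, the weights $|w_k|$ on the odd points and on the even points define two static Bernoulli mixtures whose moments agree up to order $2p-2$. They generate the same $\mathbb P$.

(ii) By reversal we may suppose that $t<j$. We first note that the products $\bigotimes_{u\le r}\mu_{us_u}$, over monotone paths with $s_r\le r+1$, span $(\mathbb R^2)^{\otimes r}$ for every $r<p$. This follows by induction, because any such path of length $r-1$ can be continued by state $r$ or by state $r+1$, and $\mu_{rr}$ and $\mu_{r,r+1}$ span $\mathbb R^2$.

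Let $X$ be the matrix whose columns are the tables $\bigotimes_u\mu_{us_u}$, so that $\mathbb P=X\pi$. Let $X'$ be the same matrix after a small change in $m_{tj}$. Only columns with $s_t=j$ are affected. In such a column, expand the first $t$ factors in terms of the original products that end in a state no larger than $t+1\le j$. Appending the remaining factors gives monotone paths. So the range of $X'$ is contained in that of $X$, and by symmetry the two ranges coincide.

The vector $\pi'\equiv\pi+X'^{+}(X-X')\pi$ therefore satisfies $X'\pi'=\mathbb P$, and its entries sum to one. The rank of $X'$ is constant, so its pseudoinverse $X'^+$ is continuous in the change. Hence $\pi'$ tends to $\pi$, and it is strictly positive for small changes. □

PROOF OF THEOREM 2. Two elements of $\Theta_\varepsilon$ with the same moments $\mathbb E[z_A]$ define binary structures with the same distribution. By Theorem 1 they have the same $\theta$. The criterion (3.1) converges uniformly on the compact set $\Theta_\varepsilon$ to a continuous limit whose minimum is zero. It follows that $\widetilde\theta\to\theta$ in probability.

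Next we compute $J$. Since $\mathbb E[a_{p+1}\mid s]=0$, the first $p$ moment conditions have zero derivative with respect to $(\beta_1,\ldots,\beta_p)$. Their other derivatives are

$$\frac{\partial\,\mathbb E[a_{p+1}b_j]}{\partial\alpha_l}=-\mathbb E\Big[a_l\prod_{r=l+1}^p(z_r-\alpha_r)\;b_j\Big].$$

For $l>j$ this is zero. Indeed, $a_l$ requires $s_{l-1}\ge l$, whereas $b_j$ requires $s_{q-p+j+1}\le j$ in a later period. For $l=j$, the periods $j+1,\ldots,p$ belong to $I_j$, and (2.4) gives

$$-C_j\prod_{r>j}(m_{rj}-m_{rr})\ne0.$$

This block of $J$ is thus triangular and nonsingular. By reversal, the last $p$ conditions have zero derivative with respect to $(\alpha_1,\ldots,\alpha_p)$ and a nonsingular derivative with respect to $(\beta_1,\ldots,\beta_p)$. Hence $J$ is nonsingular.

The function $\mathbb E_n[\psi]$ is a polynomial in the parameter, with coefficients that are linear in the $\mathbb E_n[z_A]$. By the implicit-function theorem, with probability approaching one it has exactly one root in a fixed neighborhood of $\theta$, and this root is a smooth function of the sample moments. Because $\widetilde\theta$ is consistent, this root equals $\widehat\theta$ with probability approaching one. Consequently,

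$$\widehat\theta-\theta=-J^{-1}\mathbb E_n[\psi]+o_P(n^{-1/2}).$$

Finally, $\mathbb E[\xi]=0$ by (2.4), and $\mathbb E_n[\widehat a_j\widehat b_j]\to C_j$ in probability. A Taylor expansion gives

$$\widehat\mu_{tj}(g)-\mu_{tj}(g)=C_j^{-1}\big\{\mathbb E_n[\xi]+D(\widehat\theta-\theta)\big\}+o_P(n^{-1/2}).$$

All variables are bounded, so the central limit theorem applies. □

PROOF OF PROPOSITION 2. Expand the weights as

$$\frac{a_jb_j}{C_j}=\sum_Ae_Az_A,\qquad\frac{\widehat a_j\widehat b_j}{\mathbb E_n[\widehat a_j\widehat b_j]}=\sum_A\widehat e_Az_A,$$

where $A$ ranges over sets of periods that exclude $t$. By Theorem 2, $\widehat e_A-e_A=O_P(n^{-1/2})$.

Let $\Gamma_A\in\mathbb R^\kappa$ have entries $\mathbb E[z_A\varphi_k(y_t)]$, and let $\widehat\Gamma_A$ be its sample analog. The vector $\Gamma_A$ collects the Fourier coefficients of a nonnegative combination of the $f_{tl}$ with total weight at most one. By Bessel's inequality, $\|\Gamma_A\|$ is bounded uniformly in $\kappa$. Also,

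$$\mathbb E\|\widehat\Gamma_A-\Gamma_A\|^2\le\frac1n\sum_{k\le\kappa}\mathbb E[\varphi_k(y_t)^2]\le\frac\kappa n\max_l\|f_{tl}\|_\infty.$$

By (2.4), the first $\kappa$ coefficients of $f_{tj}$ are $\sum_Ae_A\Gamma_A$. Their estimation error is

$$\sum_A\widehat e_A(\widehat\Gamma_A-\Gamma_A)+\sum_A(\widehat e_A-e_A)\Gamma_A,$$

whose norm is $O_P(\sqrt{\kappa/n})$. The claim follows from orthonormality. □

PROOF OF THEOREM 3. (i) The emissions span a finite-dimensional space, and every linear functional on it is integration against a bounded function. Under Assumption 4, strict separation of a point from a polytope therefore provides functions $u_l$ and $v_l$ with

$$\mu_l(u_l)=\mu_l(v_l)=0,\qquad\mu_k(u_l)>0\ \ (k>l),\qquad\mu_k(v_l)>0\ \ (k<l).$$

Fix $j$. Restrict attention to $2p-1$ consecutive periods during which $j$ is occupied with positive probability, and number them $1,\ldots,2p-1$. Put

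$$\omega_j\equiv\prod_{l<j}u_l(y_l)\prod_{l>j}v_l(y_{p-1+l}).$$

By Lemma 1, $\mathbb E[\omega_j\mid s]$ vanishes unless $s_t=j$ for $j\le t\le j+p-1$. When it does not vanish, all of its factors are positive. It is positive on the constant path $j$, so $\mathbb E[\omega_j]>0$. For every function $G$ of $(y_j,\ldots,y_{j+p-1})$,

$$\mathbb E[\omega_jG]=\mathbb E[\omega_j]\int G\,\mathrm d\mu_j^{\otimes p}.\tag{A.1}$$

Suppose that a monotone structure with emissions $\mu'_1,\ldots,\mu'_{p'}$, where $p'\le p$, generates $\mathbb P$, and that none of these emissions equals $\mu_j$. Choose $g_l$ with $\mu'_l(g_l)=0\ne\mu_j(g_l)$, and take $G=\prod_{l\le p'}g_l(y_{j-1+l})$. Lemma 1, applied to the competing structure, gives $\mathbb E[\omega_jG]=0$. But (A.1) gives

$$\mathbb E[\omega_jG]=\mathbb E[\omega_j]\prod_l\mu_j(g_l)\ne0.$$

So each $\mu_j$ is among the $\mu'_l$. Because the $\mu_j$ are distinct and $p'\le p$, the two sets coincide.

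(ii) By reversal, we may suppose that some $\mu_i$ is a mixture of later emissions. Let $j$ be the last state that receives positive weight, so that $\mu_i=\nu+\lambda\mu_j$ as in (4.1). Put

$$\mathbb P=\frac1{p-1}\sum_{k\ne j}\mu_k^{\otimes q}.$$

This is a static mixture with $p-1$ states. Rewriting half of its $i$th term by (4.1) represents it as a monotone structure with emissions $\mu_1,\ldots,\mu_p$ and with stayers in every state.

For $0<\epsilon<1$, let $\mu_j^\epsilon\equiv(1-\epsilon)\mu_j+\epsilon\mu_i$. Then

$$\Big(1+\frac{\lambda\epsilon}{1-\epsilon}\Big)\mu_i=\nu+\frac{\lambda}{1-\epsilon}\,\mu_j^\epsilon.$$

The same construction therefore applies with $\mu_j^\epsilon$ in place of $\mu_j$, and it generates the same $\mathbb P$. Apart from finitely many values of $\epsilon$, the resulting sets of emissions are all different and have $p$ elements.

(iii) Choose $h$ with distinct means $m_l$. Define $\omega_j$ on the first $2p-1$ periods, using $u_l=v_l=h-m_l$. Identity (A.1) still holds, and the argument for (i) needs only that $\mathbb E[\omega_j]\ne0$ for every $j$. This expectation is a linear function of $\pi$. It is nonzero at the point mass on the constant path $j$, so it vanishes only on a null subset of the simplex. □

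PROOF OF PROPOSITION 3. By Lemma 1, $\prod_{l=1}^p(z_{t+l}-m_l)$ has mean zero given the path and the outcomes of the other periods. Its coefficients therefore solve (4.2).

Now take any solution. For each $j$, apply (4.2) to the window in (A.1) and use $\omega_j$ as the instrument. This gives $\mathbb E[\omega_j]\sum_A\gamma_Am_j^{|A|}=0$. The monic polynomial $\sum_A\gamma_Ax^{|A|}$ has degree $p$ and vanishes at the $p$ distinct points $m_j$, which determines it. □

PROOF OF COROLLARY 1. Theorem 3(i) identifies the emissions, and Assumption 1 labels them. Let $\sigma$ be a path that starts in state 1 and skips no state. Let $t_l$ be its first period in state $l+1$, for each such state that it reaches, and put $\phi_\sigma\equiv\prod_l(z_{t_l}-m_l)$.

By Lemma 1, $\mathbb E[\phi_\sigma\mid s]$ is positive if $s_t\ge\sigma_t$ for all $t$, and is zero otherwise. The equations

$$\mathbb E[\phi_\sigma]=\sum_s\pi(s)\,\mathbb E[\phi_\sigma\mid s],$$

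one for each admissible $\sigma$, thus form a triangular system with a positive diagonal. They determine $\pi$. □

PROOF OF THEOREM 4. For the upper bound, let $\widehat m$ be the vector of means of a structure in $\mathcal M(\Delta,\eta)$ whose table $\mathbb P'$ is closest in $\ell^1$ to the empirical table. Put $\delta\equiv\|\mathbb P'-\mathbb P\|_1$. The triangle and Cauchy-Schwarz inequalities give $\mathbb E[\delta]\le2\sqrt{2^q/n}$.

With $a_j$ and $b_j$ computed from the true means, consider the function

$$a_j\prod_{l=1}^p(y_{j-1+l}-\widehat m_l)\;b_j,$$

treating $\widehat m$ as fixed. It is bounded by one in absolute value. Its integral against $\mathbb P'$ is zero by Lemma 1. Its integral against $\mathbb P$ is $C_j\prod_l(m_j-\widehat m_l)$ by (2.4).

Every path contributes a nonnegative amount to $C_j$, so the stayers alone give $C_j\ge\eta\Delta^{p-1}$. All the $\widehat m_l$ except one nearest to $m_j$ are at distance at least $\Delta/2$ from $m_j$. Hence

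$$\min_l|m_j-\widehat m_l|\le\frac{2^{p-1}\,\delta}{\eta\,\Delta^{2p-2}}$$

for every $j$, and the upper bound follows.

For the lower bound, consider weights $w_j$ that sum to one and points $v_j$. The map from $(w,v)$ to the moments $\sum_jw_jv_j^r$, for $1\le r\le2p-1$, is a local diffeomorphism at $w_j=1/p$, $v_j=2j$. This follows from the nonsingularity of confluent Vandermonde matrices. So there is a smooth curve $(w(\tau),v(\tau))$ through this point along which the first $2p-2$ moments are constant and the last one increases by $\tau$.

The derivative of $v$ at zero does not vanish. If it did, constancy of the moments of orders $0,\ldots,p-1$ would force the derivative of $w$ to vanish too, and the last moment could not move. Hence there are $\tau_0,c_1>0$ such that, for $0\le\tau\le\tau_0$,

$$w_j(\tau)\ge\frac1{2p},\qquad c_1\tau\le\max_j|v_j(\tau)-2j|\le\frac14.$$

The static mixture with weights $w_j(\tau)$ and means $m_j(\tau)\equiv1/2+\Delta v_j(\tau)$ belongs to $\mathcal M(\Delta,\eta)$, and its means lie in $[1/2,3/4]$. Each cell probability is at least $4^{-q}$. Each is also a fixed linear combination of the numbers $\Delta^r\sum_jw_j(\tau)v_j(\tau)^r$, for $0\le r\le q$. The cell probabilities therefore change by $O(\tau\Delta^{2p-1})$ between $0$ and $\tau$, and the chi-squared divergence between the two tables is $O(\tau^2\Delta^{4p-2})$.

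Take $\tau=c_2/(\sqrt n\,\Delta^{2p-1})$, with $c_2\le\tau_0$ small enough that the laws of the two samples are within total-variation distance $1/2$. Let $d\equiv\max_j|m_j(\tau)-m_j(0)|$, so that $c_1\Delta\tau\le d\le\Delta/4$.

No vector in $\mathbb R^p$ has loss below $d/2$ under both structures. It would need a separate coordinate near each of the $p$ pairs $\{m_j(0),m_j(\tau)\}$, and two coordinates near a pair at distance $d$. Le Cam's two-point bound then gives

$$R_n\ge\frac d8\ge\frac{c_1c_2}{8\sqrt n\,\Delta^{2p-2}}.\qquad\square$$

## REFERENCES

Alexandrovich, G., Holzmann, H. and Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* **103** 423–434.

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* **37** 3099–3132.

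Bonhomme, S., Jochmans, K. and Robin, J.-M. (2014). Nonparametric spectral-based estimation of latent structures. cemmap working paper CWP18/14.

Bonhomme, S., Jochmans, K. and Robin, J.-M. (2016). Estimating multivariate latent-structure models. *Annals of Statistics* **44** 540–563.

Corbett, A. T. and Anderson, J. R. (1995). Knowledge tracing: Modeling the acquisition of procedural knowledge. *User Modeling and User-Adapted Interaction* **4** 253–278.

Gassiat, E., Cleynen, A. and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing* **26** 61–71.

Gassiat, E. and Rousseau, J. (2016). Nonparametric finite translation hidden Markov models and extensions. *Bernoulli* **22** 193–212.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* **46** 2844–2870.

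Jackson, C. H., Sharples, L. D., Thompson, S. G., Duffy, S. W. and Couto, E. (2003). Multistate Markov models for disease progression with classification error. *The Statistician* **52** 193–209.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications* **18** 95–138.

Prony, G. R. de (1795). Essai expérimental et analytique. *Journal de l'École Polytechnique* **1** 24–76.

Saha, S., Barbarino, G. and Gillis, N. (2025). Identifiability of nonnegative Tucker decompositions. Part I: Theory. arXiv:2505.12713.

Sidiropoulos, N. D. and Bro, R. (2000). On the uniqueness of multilinear decomposition of N-way arrays. *Journal of Chemometrics* **14** 229–239.

Tahmasebi, B., Motahari, S. A. and Maddah-Ali, M. A. (2018). On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.

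Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics* **34** 1265–1269.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* **47** 2704–2733.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* **48** 1981–2007.
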